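\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{ex}{Example}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}
\allowdisplaybreaks[1]

\title{Secure Distributed Storage: A Short Proof of the Optimal Storage--Leakage Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is spread over $T$ servers so that any $\tau$ of them can rebuild it and any $z$ of them learn at most a fraction $\alpha$ of its entropy. Chou and Kliewer determined the least total storage, the least randomness at the encoder and, when the leakage to a set of servers depends only on its size, the least size of each share. We give a short, self-contained proof of these results. The shares are the values of one polynomial, whose coefficients are the random bits followed by the file. All the lower bounds are read off from one chain rule expansion. The lower bounds hold for every file distribution, and they are attained for uniform files whenever the bound on the share size is an integer of at least $\log_2 T$.
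\end{abstract}

\section{Introduction}

Perfect secret sharing is an expensive way to store a file, since every server must hold as many bits as the file itself. The cost drops if small coalitions are allowed to learn a little. Suppose that any $\tau$ out of $T$ servers must recover a file $F$, and that any $z$ servers may learn up to $\alpha H(F)$ bits about it. Chou and Kliewer~\cite{CK24} showed that the cost is governed by
\begin{equation}\label{eq:ell}
\ell \triangleq \mu H(F), \quad\text{with}\quad
\mu \triangleq \max\left(\frac{1-\alpha}{\tau-z},\frac{1}{\tau}\right).
\end{equation}
Specifically, the servers need $T\ell$ bits in total and the encoder needs $\tau\ell-H(F)$ random bits. Under leakage symmetry, i.e., when coalitions of equal size learn equal amounts, every server needs $\ell$ bits. For uniform files of suitable length, one scheme meets all these bounds.

In this paper, we derive these results from polynomial interpolation and the basic properties of entropy alone. The proof, contained in Sections~\ref{sec:ach} and~\ref{sec:conv}, covers all the parameters $(T,\tau,z,\alpha)$ of~\cite{CK24} and invokes no result on secret sharing.

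\subsection{Previous work}

Threshold secret sharing is due to Shamir~\cite{Shamir} and Blakley~\cite{Blakley}. The case $\alpha=0$ of the present problem is ramp secret sharing~\cite{BM,Yamamoto}, whose total storage and randomness were determined in~\cite{BDV93,BDV96}. Ramp schemes can be built from nested Reed--Solomon codes by coset coding~\cite{OW}, and the resulting leakage is computed for every coalition size in, e.g.,~\cite{SM}.

Under leakage symmetry, the fraction of the file leaked to $i$ servers, as a function of $i$, is called the access function. Yoshida, Fujiwara, and Fossorier~\cite{YFF} and Farr\`as, Hansen, Kaced, and Padr\'o~\cite{FHKP} showed that the optimal normalized share size for a given rational access function is its largest increment. Their constructions combine several ramp schemes.

The case $\tau=T$, $z=T-1$ with equal share sizes was solved in~\cite{CK20}, and the general case in~\cite{CK24}. Recently, Keshvari and Chou~\cite{KC26} studied a variant with secret keys and several privacy levels. Their bounds on public communication are proved with the optimization and counting methods of~\cite{CK24}.

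\subsection{Comparison to previous work}

We describe, for each of the three parts of the proof, what is removed and what is borrowed.

\emph{Achievability.} The proof in~\cite{CK24} separates the cases $\alpha\geq z/\tau$ and $\alpha<z/\tau$. In the second case, it designs an access function, decomposes it, splits the file between two ramp schemes, and combines them through a theorem of~\cite{YFF}. We use one polynomial for all $\alpha$. This is the classical encoder of~\cite{Shamir,BM,Yamamoto,SM} with one change: the boundary between the random bits and the file may fall \emph{inside} a coefficient. The leakage can then be tuned bit by bit, and nothing has to be decomposed or combined.

\emph{Individual share size.} In~\cite{CK24}, the share size is bounded by a sum of positive parts of second differences of the access function. This sum is then minimized by means of concave envelopes, which require a separate appendix. We observe that first differences suffice, since one of them is at least their average. That a share is at least as large as any first difference is known~\cite{YFF,FHKP}, and we reprove it in one line.

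\emph{Total storage and randomness.} In~\cite{CK24}, these bounds take three double counting arguments over families of subsets, and the randomness bound has a further proof under leakage symmetry. We deduce them all from one inequality: any $\tau$ shares have joint entropy at least $\tau\ell$. To prove it, we order the shares greedily. A greedy choice already appears in~\cite[App.~B]{CK24}, where each step is bounded by double counting. Here, we only use that the greedy increments are non-increasing, which is a comparison of averages in the spirit of Han's inequalities~\cite{Han}.

\subsection{Paper organization}

Section~\ref{sec:ps} recalls the model and Section~\ref{sec:res} states the theorems. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse, and Section~\ref{sec:concl} concludes. The appendices contain complements that the proof does not use.

\section{Problem statement}\label{sec:ps}

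Notation: For integers $a\leq b$, we write $\llbracket a,b\rrbracket\triangleq\{a,\dots,b\}$. For real $x$, we write $[x]^+\triangleq\max(x,0)$. The concatenation of two strings $u$ and $v$ is $u\|v$. Entropies are in bits.

\subsection{Model}

The model is that of~\cite{CK24}. Throughout, we fix integers $1\leq z<\tau\leq T$ and a rational $\alpha\in[0,1]$. The set of servers is $\cT\triangleq\llbracket 1,T\rrbracket$, and the file $F$ is a random binary string of finite length with $H(F)>0$.

\begin{defn}
A $(\tau,(\lambda_t)_{t\in\cT},\rho)$ coding scheme draws a string $R$ uniformly from $\{0,1\}^{\rho}$, independently of $F$, and gives each Server $t\in\cT$ a share $M_t\in\{0,1\}^{\lambda_t}$ that is a function of $(F,R)$. For $\cS\subseteq\cT$, let $M_{\cS}\triangleq(M_t)_{t\in\cS}$. The scheme is $(\alpha,z)$-private if
\begin{align}
H(F|M_{\cS})&=0 &&\text{whenever } |\cS|\geq\tau, \label{eq:rec}\\
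I(F;M_{\cS})&\leq\alpha H(F) &&\text{whenever } |\cS|\leq z. \label{eq:priv}
\end{align}
It has leakage symmetry if there are constants $C_0,\dots,C_T$ such that
\begin{equation}\label{eq:sym}
I(F;M_{\cS})=C_{|\cS|}H(F)\quad\text{for all }\cS\subseteq\cT.
\end{equation}
\end{defn}

Condition~\eqref{eq:rec} is equivalent to the existence of the decoders required in~\cite{CK24}.

\begin{defn}
We denote by $\lambda_t^\star$, $\lambda_{\mathrm{sum}}^\star$, and $\rho^\star$ the minima of $\lambda_t$, $\sum_{t\in\cT}\lambda_t$, and $\rho$, respectively, over the $(\alpha,z)$-private coding schemes for $F$.
\end{defn}

\subsection{Discussion of the assumption on the file}

The lower bounds require nothing more of $F$. To meet them exactly, \cite[Sec.~IV]{CK24} uses optimal ramp schemes, and thereby a uniform file whose length is chosen in the course of the proof. We make this convention explicit.

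\begin{defn}\label{def:adm}
The file $F$ is admissible if it is uniform over $\{0,1\}^n$ and $\ell=\mu n$ is an integer with $2^{\ell}\geq T$.
\end{defn}

Since $\mu$ is rational, every sufficiently large multiple of its denominator is an admissible length. Appendix~\ref{app:file} shows that the conclusion of Theorem~\ref{th:1} below forces the integrality of $\ell$ and, up to relabeling, the uniformity of $F$. It also shows that the condition $2^\ell\geq T$ cannot be dropped in general.

\section{Main results}\label{sec:res}

We prove the two theorems of Chou and Kliewer.

\begin{thm}[{\cite[Th.~1]{CK24}}]\label{th:1}
Restrict attention to coding schemes with leakage symmetry. If $F$ is admissible, then for every $t\in\cT$,
\begin{align*}
\frac{\lambda_t^\star}{H(F)}&=\max\left(\frac{1-\alpha}{\tau-z},\frac1\tau\right),\\
\frac{\rho^\star}{H(F)}&=\frac{[z-\tau\alpha]^+}{\tau-z},
\end{align*}
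and one scheme attains all these minima. For an arbitrary file, the right-hand sides are lower bounds.
\end{thm}

\begin{thm}[{\cite[Th.~2]{CK24}}]\label{th:2}
Allow all coding schemes, with or without leakage symmetry. If $F$ is admissible, then
\begin{align*}
\frac{\lambda_{\mathrm{sum}}^\star}{H(F)}&=T\max\left(\frac{1-\alpha}{\tau-z},\frac1\tau\right),\\
\frac{\rho^\star}{H(F)}&=\frac{[z-\tau\alpha]^+}{\tau-z},
\end{align*}
and one scheme attains both minima. For an arbitrary file, the right-hand sides are lower bounds.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{th:1} and~\ref{th:2}]
By~\eqref{eq:ell}, we have $\tau\mu-1=[z-\tau\alpha]^+/(\tau-z)$, so the claimed values are
\begin{equation}\label{eq:values}
\lambda_t^\star=\ell,\qquad \lambda_{\mathrm{sum}}^\star=T\ell,\qquad \rho^\star=\tau\ell-H(F).
\end{equation}
Section~\ref{sec:ach} constructs a scheme with leakage symmetry that attains them. Section~\ref{sec:conv} proves the lower bounds.
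\end{proof}

Note that~\eqref{eq:values} suggests the construction: the random bits and the file together fill exactly $\tau$ shares.

\begin{ex}
Let $T=\tau=3$, $z=2$, and $\alpha=1/4$, as in the introductory example of~\cite{CK20}, and let $F$ consist of four uniform bits. Then $\ell=3$ and $\rho^\star=5$. Our shares are the values of
\[
(R_1R_2R_3)+(R_4R_5F_1)\,x+(F_2F_3F_4)\,x^2
\]
at three distinct points of $\GF(8)$, where each triple of bits is read as a field element. By~\eqref{eq:leak} below, one, two, and three servers learn $0$, $1$, and $4$ bits, respectively.
\end{ex}

\section{Achievability proof of Theorems~\ref{th:1} and~\ref{th:2}}\label{sec:ach}

\subsection{Coding scheme}

Let $F$ be admissible with length $n$. Set $\rho\triangleq\tau\ell-n$, which is non-negative because $\mu\geq1/\tau$. Identify $\{0,1\}^\ell$ with $\GF(2^\ell)$ through a basis over $\GF(2)$, and pick distinct points $x_1,\dots,x_T\in\GF(2^\ell)$.

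Given a string $u$ of at most $\tau\ell$ bits, append zeros to reach length $\tau\ell$, cut the result into $\ell$-bit blocks $u_0,\dots,u_{\tau-1}$, and set $p_u(x)\triangleq\sum_{j=0}^{\tau-1}u_jx^j$. Server $t$ stores the $\ell$ bits
\[
M_t\triangleq p_{R\|F}(x_t).
\]

\subsection{Analysis}

\begin{lem}\label{lem:eval}
If $U$ is uniform over $\{0,1\}^m$ with $m\leq\tau\ell$, and $\cS\subseteq\cT$ has size $s\leq\tau$, then $(p_U(x_t))_{t\in\cS}$ has entropy $\min(m,s\ell)$.
\end{lem}

\begin{proof}
Once the blocks $U_j$, $j\geq s$, are fixed, interpolation puts the $s$ values in bijection with the first $s$ blocks. If $m\leq s\ell$, the later blocks are zero, so the values determine $U$. If $m>s\ell$, the first $s$ blocks are uniform and independent of the later ones, so the values are uniform over $\GF(2^\ell)^s$.
\end{proof}

Any $\tau$ or more shares determine $R\|F$ by interpolation. Hence \eqref{eq:rec} holds, and such a set of shares leaks exactly $n$ bits. For a set $\cS$ of size $s\leq\tau$, we have
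\begin{align}
I(F;M_{\cS})&=H(M_{\cS})-H(M_{\cS}|F)\nonumber\\
&\stackrel{(a)}{=}H(M_{\cS})-H\big((p_R(x_t))_{t\in\cS}\big)\nonumber\\
&\stackrel{(b)}{=}s\ell-\min(\rho,s\ell)\nonumber\\
&=[n-(\tau-s)\ell]^+,\label{eq:leak}
\end{align}
where
\begin{itemize}
\item[(a)] holds because $p_{R\|F}-p_R$ is a function of $F$ alone, and $R$ is independent of $F$;
\item[(b)] holds by Lemma~\ref{lem:eval} with $U=R\|F$ and with $U=R$.
\end{itemize}
The leakage thus depends only on $|\cS|$, which is~\eqref{eq:sym}. For $s\leq z$, we have $(\tau-s)\ell\geq(\tau-z)\ell\geq(1-\alpha)n$, so \eqref{eq:leak} gives~\eqref{eq:priv}. This completes the achievability proof.

The same argument applies if bits are replaced by symbols of any field $\GF(q)$, with $q^\ell\geq T$ and entropies in base $q$.

\section{Converse proof of Theorems~\ref{th:1} and~\ref{th:2}}\label{sec:conv}

Consider any file and any $(\alpha,z)$-private coding scheme. Let $k\triangleq z$ if $\mu=\frac{1-\alpha}{\tau-z}$, and $k\triangleq0$ otherwise. For a list $t_1,\dots,t_\tau$ of distinct servers, let $\cS_i\triangleq\{t_1,\dots,t_i\}$, $\cS_0\triangleq\emptyset$, and
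\[
c_i\triangleq I(F;M_{t_i}|M_{\cS_{i-1}}),\qquad h_i\triangleq H(M_{t_i}|M_{\cS_{i-1}}),
\]
so that $c_i\leq h_i\leq\lambda_{t_i}$. For every list, we have
\begin{equation}\label{eq:key}
\sum_{i=k+1}^{\tau}c_i\stackrel{(a)}{=}H(F|M_{\cS_k})\stackrel{(b)}{\geq}(\tau-k)\ell,
\end{equation}
where
\begin{itemize}
\item[(a)] holds by the chain rule and~\eqref{eq:rec};
\item[(b)] holds by~\eqref{eq:priv} if $k=z$, and because both sides equal $H(F)$ if $k=0$.
\end{itemize}
It remains to choose the list.

\subsection{Lower bound on individual share size}

Assume leakage symmetry. Then $c_i=(C_i-C_{i-1})H(F)$ does not depend on the list, and by~\eqref{eq:key} some index $j$ has $c_j\geq\ell$. Given $t\in\cT$, a list with $t_j=t$ yields
\[
\lambda_t\geq c_j\geq\ell .
\]

\subsection{Lower bounds on total storage and local randomness}

We no longer assume leakage symmetry. Let $\cA$ be any set of $\tau$ servers. List it greedily, by choosing $t_i$ to maximize $H(M_t|M_{\cS_{i-1}})$ over $t\in\cA\setminus\cS_{i-1}$. For $i<\tau$, we then have $h_{i+1}\leq H(M_{t_{i+1}}|M_{\cS_{i-1}})\leq h_i$. Therefore,
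\begin{equation}\label{eq:joint}
\frac{H(M_{\cA})}{\tau}
\stackrel{(a)}{=}\frac1\tau\sum_{i=1}^{\tau}h_i
\stackrel{(b)}{\geq}\frac{1}{\tau-k}\sum_{i=k+1}^{\tau}h_i
\stackrel{(c)}{\geq}\ell,
\end{equation}
where
\begin{itemize}
\item[(a)] is the chain rule;
\item[(b)] holds because deleting the $k$ largest terms cannot raise an average;
\item[(c)] holds by $h_i\geq c_i$ and~\eqref{eq:key}.
\end{itemize}
Since $M_{\cA}$ is a function of $(F,R)$, we obtain
\[
\rho+H(F)\geq H(M_{\cA})\geq\tau\ell .
\]
Finally, taking for $\cA$ the $\tau$ servers with the smallest shares,
\[
\frac1T\sum_{t\in\cT}\lambda_t\geq\frac1\tau\sum_{t\in\cA}\lambda_t\geq\frac{H(M_{\cA})}{\tau}\geq\ell .
\]
This proves all the lower bounds in~\eqref{eq:values}.

\section{Concluding remarks}\label{sec:concl}

We gave a short proof of the trade-off of Chou and Kliewer between storage, randomness, and leakage. The converse rests on the fact that, in any list of $\tau$ servers, the last $\tau-k$ must each reveal $\ell$ bits of the file on average. Under leakage symmetry, any server can take the most revealing position. In general, a greedy list shows that any $\tau$ shares carry at least $\tau\ell$ bits. For admissible files, one polynomial with exactly $\tau\ell$ bits of coefficients meets all the bounds.

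The privacy constraint enters only through the values of $\ell$ and $k$, so the proof adapts to other models. As an illustration, Appendix~\ref{app:keys} answers, for admissible files, a question of~\cite{KC26} on local randomness with several privacy levels.

\appendices

\section{The assumption on the file}\label{app:file}

Suppose that an $(\alpha,z)$-private scheme has $\lambda_t=\ell$ for all $t\in\cT$ and $\rho=\tau\ell-H(F)$, as in Theorem~\ref{th:1}. Then $\ell$ is an integer. By~\eqref{eq:joint}, every set $\cA$ of $\tau$ servers satisfies $H(M_{\cA})=\tau\ell=H(F,R)$. Hence $M_{\cA}$ is uniform over $\{0,1\}^{\tau\ell}$ and determines $(F,R)$. It follows that $(F,R)$ is uniform over $2^{\tau\ell}$ values, so $F$ is uniform over $2^n$ values, with $n\triangleq\tau\ell-\rho$.

Suppose in addition that $(\tau,z,\alpha)=(2,1,0)$, so that $\ell=n=\rho$, and let $Q\triangleq2^\ell\geq2$. By the above and~\eqref{eq:priv}, the variables $F,M_1,\dots,M_T$ are pairwise independent, and each is uniform over $Q$ values. They are functions of $(F,R)$, which ranges over $Q^2$ equally likely points. Their $T+1$ level sets through a given point therefore have $Q$ points each, and any two of them meet only at that point. Thus $1+(T+1)(Q-1)\leq Q^2$, i.e., $T\leq2^\ell$.

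\section{Several privacy levels and secret keys}\label{app:keys}

Fix pairs $(\alpha_d,z_d)$, $d\in\llbracket1,D\rrbracket$, with $\alpha_d\in[0,1]$ rational and $z_d\in\llbracket1,\tau-1\rrbracket$. Set $\alpha_0=z_0=0$ and replace $\mu$, in~\eqref{eq:ell} and in Definition~\ref{def:adm}, by
\[
\mu\triangleq\max_{d\in\llbracket0,D\rrbracket}\frac{1-\alpha_d}{\tau-z_d}.
\]
This normalized share size is known to be achievable, see~\cite[Th.~13]{KC26}.

\begin{cor}\label{cor:multi}
Impose~\eqref{eq:priv} for every pair $(\alpha_d,z_d)$. Then the values in~\eqref{eq:values} are lower bounds for every file, the first of them under leakage symmetry. For an admissible file, one scheme with leakage symmetry attains all three.
\end{cor}

\begin{proof}
In Section~\ref{sec:ach}, we have $(\tau-z_d)\ell\geq(1-\alpha_d)n$ for every $d$, so \eqref{eq:leak} gives all the privacy constraints. In Section~\ref{sec:conv}, take $k\triangleq z_d$ for an index $d$ that attains the maximum.
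\end{proof}

In the model of~\cite[Sec.~IV]{KC26}, $F$ is uniform over $\{0,1\}^n$, and Server $t$ shares a uniform $\kappa$-bit key $K_t$ with the encoder. The keys, $F$, and $R$ are mutually independent. The encoder publishes a function $P_t$ of $(F,R,K_t)$, and Server $t$ stores a function of $(P_t,K_t)$. Any $\tau$ stored values must determine $F$, and $I(F;P_{\cT},K_{\cS})\leq\alpha_dn$ is required for $|\cS|\leq z_d$ and $d\in\llbracket0,D\rrbracket$. The file length is at most $\kappa/\mu$ by~\cite[Th.~8]{KC26}. The least length $\rho$ of $R$ at the largest file length is left open in~\cite[Sec.~V]{KC26}.

\begin{prop}
In this model, $\rho\geq(\tau\mu-1)n$. The bound is attained if $n=\kappa/\mu$ is an integer and $2^\kappa\geq T$.
\end{prop}

\begin{proof}
The variables $M_t\triangleq(P_t,K_t)$ satisfy~\eqref{eq:rec} and, at every level, \eqref{eq:priv}. Hence \eqref{eq:key} holds with $k$ as in Corollary~\ref{cor:multi}. Moreover,
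\begin{align*}
h_i-c_i&=H(M_{t_i}|F,M_{\cS_{i-1}})\\
&\geq H(K_{t_i}|F,R,K_{\cS_{i-1}})=\kappa,
\end{align*}
so \eqref{eq:joint} improves to $H(M_{\cA})\geq\tau(\ell+\kappa)$. Since $M_{\cA}$ is a function of $(F,R,K_{\cA})$, we also have $H(M_{\cA})\leq n+\rho+\tau\kappa$. The lower bound follows.

If $n=\kappa/\mu$, then $\ell=\kappa$. Form the shares of Section~\ref{sec:ach} and, as in~\cite{KC26}, let $P_t$ be the bitwise sum of the $t$-th share and $K_t$. Server $t$ recovers its share and stores it. Then $P_{\cT}$ is independent of $(F,R)$ and, given $P_{\cT}$, knowing $K_{\cS}$ is equivalent to knowing the shares of $\cS$. Thus $I(F;P_{\cT},K_{\cS})$ equals the leakage of these shares, and Corollary~\ref{cor:multi} applies.
\end{proof}

\end{document}
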